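# The Optimal Sparsity of Ternary Random Projection for Worst-Case ℓ₁ Distance in Dimension n ≥ 200

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random projection with {0,±1}-matrices that have exactly $k$ nonzero entries per row and are scaled to preserve squared ℓ₂ distances in expectation. We ask which $k$ gives the largest expected ℓ₁ distance between projected points, relative to their original ℓ₂ distance, when nothing is assumed about the data. For every dimension $n\ge200$ and every $k$, we determine the worst case exactly. A uniformly random sign vector $\mathbf v$ with $k$ nonzero entries satisfies

$$\mathbb E|\mathbf v^\top\mathbf x|\ \ge\ \frac kn\min\Big\{1,\frac{2n-k-1}{\sqrt2\,(n-1)}\Big\}\|\mathbf x\|_2 ,$$

and we find all cases of equality. This extends Szarek's inequality, which is the case $k=n$, to a model with dependent entries. Some restriction on $n$ is necessary, since the inequality fails for $n=16$, $k=10$. For $n\ge200$ it follows that the unique optimal sparsity is $k=\lfloor 2n/3\rfloor$. No ternary matrix of the same size and Frobenius norm has a better guarantee, even if its rows have different sparsities and scales.

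## 1 Introduction

Random projection reduces the dimension of data by multiplying them with a random matrix (Johnson & Lindenstrauss, 1984). Matrices with entries in {0,±1} are attractive because they are cheap to store and apply (Achlioptas, 2003). The source paper of this work, cited as [S], proposes to choose the number $k$ of nonzero entries per row by maximizing the expected ℓ₁ distance between projected points. It considers data with i.i.d. two-point or Gaussian mixture coordinates, and recommends between one and about twenty nonzero entries.

A projection is often chosen before the data are seen. It is therefore natural to ask what the same criterion recommends for the least favorable pair of points. This amounts to finding the best constant in a Khinchin inequality for a row with exactly $k$ nonzero entries.

Most known sharp inequalities of this kind concern independent entries. For random signs the constant is $1/\sqrt2$ (Szarek, 1976), with further proofs by Haagerup (1981), Latała & Oleszkiewicz (1994) and Tang & Tkocz (2026). For independent ternary entries that are nonzero with probability $\rho\le1/2$, a coordinate vector is extremal (Oleszkiewicz, 1999; Havrilla & Tkocz, 2020). Eskenazis et al. (2023) show that two equal coordinates are extremal for laws very close to a random sign, provided that no coordinate dominates. Among dependent models, Ivanisvili & Xie (2026) settle the case of signs conditioned to sum to zero, where no entry vanishes. Sparse embeddings into ℓ₁ have also been analyzed for vectors whose coordinates are all small (Matoušek, 2008).

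These results do not cover rows with a fixed number of zeros. An asymptotic formula would not identify the best $k$ either, since neighboring values of $k$ near the optimum differ in performance by only $O(n^{-2})$. Our contributions are as follows.

- For $n\ge200$ and all $k$, we determine the exact constant and all extremal vectors. For $k\le n/2$ we obtain the constant in every dimension. To our knowledge, the constants were not known for general $k<n$.
- For $n\ge200$, we prove that $\lfloor2n/3\rfloor$ is the unique optimal sparsity, and that it is optimal among all ternary matrices with scaled rows. Its guarantee tends to about 96.5% of the Gaussian one, compared with 88.6% for dense sign matrices.
- To handle the dependence, we write the expected distance as a positive combination of terms given by Krawtchouk polynomials. In the critical range of densities, this shows that fixing $k$ costs at most $1.37/n$ relative to independent entries, uniformly over unit vectors.

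## 2 Problem Formulation

Matrices and vectors are written in bold, and $\mathbf e_i$ is the $i$-th coordinate vector. All proofs are in Appendix A.

### 2.1 The distribution of sparse matrices

**Definition 1** ($k$-sparse random matrix, as in [S])**.** Let $\mathbf v$ be uniform on the vectors of $\{0,\pm1\}^n$ with exactly $k$ nonzero entries, where $1\le k\le n$. A $k$-sparse random matrix $\mathbf R\in\mathbb R^{m\times n}$ has independent rows distributed as $\sqrt{n/(mk)}\,\mathbf v$.

We use the notation

$$\rho=\frac kn,\qquad p=1-\rho,\qquad \theta=2\rho-1,\qquad q=\frac{n-k}{n-1},\qquad \kappa=\frac{1+q}{\sqrt2}.$$

Here $q$ is the probability that $v_2=0$ given that $v_1\ne0$.

### 2.2 The original data

The difference $\mathbf x$ of two data points is an arbitrary vector of $\mathbb R^n$. A lower bound for every $\mathbf x$ can be averaged over any data distribution independent of $\mathbf R$, including distributions with dependent coordinates.

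### 2.3 The ℓ₁ distance estimation model

Put $N_{n,k}(\mathbf x)=\mathbb E|\mathbf v^\top\mathbf x|$. We wish to maximize over $k$ the guaranteed distance

$$W_n(k)=\min_{\|\mathbf x\|_2=1}\frac{\mathbb E\|\mathbf R\mathbf x\|_1}{\sqrt m}=\sqrt{\frac nk}\ \min_{\|\mathbf x\|_2=1}N_{n,k}(\mathbf x).$$

For a matrix with independent $\mathcal N(0,1/m)$ entries, the corresponding value is $\sqrt{2/\pi}$.

We also write $M_\rho(\mathbf x)=\mathbb E|\sum_i x_i\xi_i|$, where the $\xi_i$ are independent and take the values $-1,0,1$ with probabilities $\rho/2,\ p,\ \rho/2$.

## 3 The ℓ₁ Distance Estimation with Arbitrary Data

### 3.1 Theoretical analysis

**Theorem 1.** *Suppose that $n\ge200$ and $1\le k\le n$, or that $n\ge2$ and $1\le k\le n/2$. Then*

$$\min_{\|\mathbf x\|_2=1}N_{n,k}(\mathbf x)=\rho\min\{1,\kappa\}=\frac kn\min\Big\{1,\frac{2n-k-1}{\sqrt2\,(n-1)}\Big\}.\tag{1}$$

*For $n\ge200$ the minimizers are exactly the following.*

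**(P1)** *If $k<1+(2-\sqrt2)(n-1)$, they are the vectors $\pm\mathbf e_i$.*

**(P2)** *If $k>1+(2-\sqrt2)(n-1)$, they are the vectors $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$ with $i\ne j$.*

When one or two coordinates carry most of $\mathbf x$, we condition on the corresponding entries of $\mathbf v$. For all other $\mathbf x$, we show that $M_\rho(\mathbf x)$ exceeds the value in (1) by a definite margin. The next lemma transfers that margin to fixed $k$ at the densities where it is smallest.

**Lemma 1.** *Let $n\ge200$, $0.16\le\theta\le2/3$ and $\|\mathbf x\|_2=1$. Then*

$$N_{n,k}(\mathbf x)\ge M_\rho(\mathbf x)-c/n$$

*with $c=1.37$. One may take $c=1$ if $\theta\le1/2$, and $c=0.75$ if $\theta\le2/5$.*

### 3.2 Numerical analysis

The table evaluates (1) at the dimensions of the four datasets used in [S].

| $n$ | $W_n(1)$ | $W_n(20)$ | $\lfloor2n/3\rfloor$ | $W_n(\lfloor 2n/3\rfloor)$ | $W_n(n)$ | Gaussian |
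|---|---|---|---|---|---|---|
| 784 | 0.036 | 0.160 | 522 | 0.770 | 0.707 | 0.798 |
| 1200 | 0.029 | 0.129 | 800 | 0.770 | 0.707 | 0.798 |
| 3000 | 0.018 | 0.082 | 2000 | 0.770 | 0.707 | 0.798 |
| 7129 | 0.012 | 0.053 | 4752 | 0.770 | 0.707 | 0.798 |

Equation (1) is false in some small dimensions, because an even number of equal terms can cancel exactly. For $n=16$, $k=10$ and $\mathbf x=(1/4,\dots,1/4)$,

$$N_{16,10}(\mathbf x)=\frac14\cdot\frac{10}{2^{10}}\binom{10}5=0.6152\ldots,$$

whereas the right side of (1) is $0.6187\ldots$. The least $n_0$ such that (1) holds for all $n\ge n_0$ and all $k$ therefore lies between 17 and 200. We do not determine it.

## 4 The Optimal Matrix Sparsity and Size

### 4.1 The optimal sparsity

**Theorem 2.** *Let $n\ge200$ and $k^*=\lfloor2n/3\rfloor$.*

**(P3)** *The function $W_n$ has its unique maximum at $k^*$, and $W_n(k^*)\to4/(3\sqrt3)$ as $n\to\infty$.*

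**(P4)** *Let every row of $\mathbf A\in\mathbb R^{m\times n}$ be a real multiple of a vector in $\{0,\pm1\}^n$. Suppose that $\|\mathbf A\|_F^2=n$, as is the case for $\mathbf R$. Then*

$$\min_{\|\mathbf x\|_2=1}\|\mathbf A\mathbf x\|_1\le\sqrt m\,W_n(k^*).$$

*Equality holds when the rows are all the $k^*$-sparse sign vectors, equally scaled.*

### 4.2 The number of rows

A single sample of $\mathbf R$ with far fewer rows comes close to this guarantee. For a nonempty set $T$ of unit vectors, let $w(T)=\mathbb E\sup_{\mathbf x\in T}\mathbf g^\top\mathbf x$, where $\mathbf g$ is a standard Gaussian vector. The following lemma is a standard consequence of symmetrization and contraction.

**Lemma 2.** *For all $n,k,m$ and $u>0$, with probability at least $1-e^{-u^2/2}$,*

$$\inf_{\mathbf x\in T}\frac{\|\mathbf R\mathbf x\|_1}{\sqrt m}\ge W_n(k)-\sqrt{\frac{2\pi n}{km}}\,\big(w(T)+u\big).$$

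At $k=k^*$, the guarantee $W_n(k^*)-\varepsilon$ thus holds with high probability for all pairs among $J$ points with $m=O(\varepsilon^{-2}\log J)$ rows. It holds on all of $\mathbb R^n$ with $m=O(\varepsilon^{-2}n)$ rows.

## 5 Conclusion

In dimension $n\ge200$, the least favorable data difference for a $k$-sparse projection has one nonzero coordinate, or two of equal magnitude. The best guarantee is obtained with exactly $\lfloor2n/3\rfloor$ nonzero entries per row. The very sparse matrices recommended in [S] therefore owe their good ℓ₁ distances to the assumed data model. Our results concern distances, and we make no claim about classification accuracy. The exact constants for $n<200$ and $n/2<k<n$ are left open.

## References

[S] The source paper, on the optimal sparsity of sparse {0,±1}-matrix based random projection for classification.

D. Achlioptas. Database-friendly random projections. *J. Comput. Syst. Sci.* 66, 2003.

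A. De, I. Diakonikolas and R. Servedio. A robust Khintchine inequality, and algorithms for computing optimal constants in Fourier analysis and high-dimensional geometry. *SIAM J. Discrete Math.* 30, 2016.

P. Diaconis and M. Shahshahani. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM J. Math. Anal.* 18, 1987.

A. Eskenazis, P. Nayar and T. Tkocz. Distributional stability of the Szarek and Ball inequalities. arXiv:2301.09380, 2023.

U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.* 70, 1981.

A. Harrow, A. Kolla and L. Schulman. Dimension-free L₂ maximal inequality for spherical means in the hypercube. *Theory Comput.* 10, 2014.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2020.

P. Ivanisvili and X. Xie. Grokability in five inequalities. arXiv:2605.05193, 2026.

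W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.* 109, 1994.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

J. Matoušek. On variants of the Johnson–Lindenstrauss lemma. *Random Struct. Algorithms* 33, 2008.

F. Nazarov and A. Podkorytov. Ball, Haagerup, and distribution functions. *Oper. Theory Adv. Appl.* 113, 2000.

K. Oleszkiewicz. Comparison of moments via Poincaré-type inequality. *Contemp. Math.* 234, 1999.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

C. Tang and T. Tkocz. Szarek and Ball made simple. arXiv:2610.28384, 2026.

X. Xie. Stability of Szarek's inequality with best constant. arXiv:2610.07526, 2026.

## A Appendix

We use two classical formulas. First, a symmetric integrable variable $X$ satisfies

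$$\mathbb E|X|=\frac2\pi\int_0^\infty\frac{1-\mathbb E\cos tX}{t^2}\,dt.\tag{2}$$

Second, let $H$ be continuous on $[0,1]$ with $H(u)=O(u)$ at zero. The identity $\sum_{j\in\mathbb Z}(t+2\pi j)^{-2}=1/(4\sin^2(t/2))$ gives

$$\frac2\pi\int_0^\infty H\big(\sin^2\tfrac{ct}2\big)\frac{dt}{t^2}=\frac{|c|}{2\pi}\int_0^\pi\frac{H(\sin^2\frac t2)}{\sin^2\frac t2}\,dt.\tag{3}$$

### A.1 Proof of Lemma 1

**Step 1: a positive representation.** Let $B_t\subseteq\{1,\dots,n\}$ contain each $i$ independently with probability $\sin^2(x_it/2)$. For $j\ge1$ put

$$\mu_j=\frac2\pi\int_0^\infty\Pr(|B_t|=j)\frac{dt}{t^2}\ \ge0 .$$

Every set $S$ satisfies $\prod_{i\in S}\cos(x_it)=\mathbb E(-1)^{|S\cap B_t|}$.

Let $\chi_i=1$ if $v_i\ne0$ and $\chi_i=-1$ otherwise. Put $L_j=\mathbb E\chi_1\cdots\chi_j$, which is a normalized Krawtchouk polynomial. Applying (2), with $S$ the support of the row, gives

$$N_{n,k}(\mathbf x)=\sum_{j=1}^n\mu_j\big(1-(-1)^jL_j\big),\qquad M_\rho(\mathbf x)=\sum_{j=1}^n\mu_j\big(1-(-\theta)^j\big).\tag{4}$$

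We have $L_0=1$ and $L_1=\theta$. Since $\prod_i\chi_i$ is constant, $|L_{n-j}|=|L_j|$. Multiplying the identity $\sum_i\chi_i=n\theta$ by $\chi_1\cdots\chi_j$ and taking expectations gives

$$n\theta L_j=jL_{j-1}+(n-j)L_{j+1}.\tag{5}$$

Since $n\theta^2>5$, it follows that

$$0<L_2=\frac{n\theta^2-1}{n-1}\le\theta^2,\qquad L_3=\frac{\theta(n^2\theta^2-3n+2)}{(n-1)(n-2)}>0 .$$

**Step 2: a uniform estimate of $L_j$.** Decay bounds for Krawtchouk polynomials are known (Harrow et al., 2014), but we need an explicit additive error. We claim that

$$|L_j-\theta^j|\le D/n\qquad(0\le j\le n/2),\tag{6}$$

where $D=1.31,\ 1.95,\ 3$ for $\theta\le2/5,\ 1/2,\ 2/3$, respectively.

Put $\sigma=\sqrt{1-\theta^2}$ and $w_j=(\theta L_j-L_{j+1})/\sigma$. Then $w_0=0$, and (5) becomes

$$L_{j+1}=\theta L_j-\sigma w_j,\qquad w_{j+1}=\frac{j+1}{n-j-1}(\sigma L_j+\theta w_j).$$

For $j+1\le n/2$, this is a rotation followed by a contraction of the second coordinate. Hence $L_j^2+w_j^2$ is nonincreasing on $0\le j\le n/2$.

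Let $l$ be the first index with $L_l<0$, or $\lfloor n/10\rfloor$ if no such index occurs earlier. Then $l\ge4$. Induction on $j\le l$ gives

$$L_j\le\theta^j,\qquad 0\le w_j\le\frac{j\sigma\theta^{j-1}}{n-2j}.$$

The step for $w_j$ uses $(n-j)(n-2j-2)\le(n-j-1)(n-2j)$. Consequently, for $j\le l$,

$$0\le\theta^j-L_j=\sigma\sum_{i<j}\theta^{j-1-i}w_i\le\binom j2\frac{\sigma^2\theta^{j-2}}{n-2j}.$$

For $j\le3$ this is at most $1.2/n$, because $\theta(1-\theta^2)<0.385$. For $4\le j\le l$ we obtain

$$\theta^j-L_j+w_j\le\frac5{4n}\,g_j(\theta),\qquad g_j(\theta)=\binom j2\sigma^2\theta^{j-2}+j\sigma\theta^{j-1}.\tag{7}$$

For $l<j\le n/2$, the monotonicity of $L_j^2+w_j^2$ gives

$$|L_j-\theta^j|\le\theta^l+|L_l|+w_l .$$

If $L_l<0$, the right side is bounded by (7) at the index $l$. Otherwise $l=\lfloor n/10\rfloor\ge20$, and it is at most $3(2/3)^l<1/n$.

It remains to bound $g_j$ for $j\ge4$. Each such $g_j$ increases on $[0,2/3]$, and $g_{j+1}\le g_j$ whenever $(j+1)\theta\le j-1$. So (6) follows from

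$$g_4(2/5)<1.042,\qquad g_4(1/2)<1.559,\qquad \max\{g_4(2/3),g_5(2/3)\}<2.39 .$$

**Step 3: summation.** By (4),

$$M_\rho(\mathbf x)-N_{n,k}(\mathbf x)=\sum_j\mu_j(-1)^j(L_j-\theta^j).$$

The terms $j=1,2$ are nonpositive. For $j>n/2$, symmetry and (6) give $|L_j-\theta^j|\le\theta^{n-j}+D/n+\theta^{n/2}$. Hence

$$M_\rho(\mathbf x)-N_{n,k}(\mathbf x)\le\Big(\frac Dn+2\theta^{n/2}\Big)\sum_{j\ge3}\mu_j+Q,\qquad Q=\sum_{j\ge1}(\theta^{n-j}-\theta^n)\mu_j.\tag{8}$$

We have $\Pr(|B_t|\ge3)\le(\mathbb E|B_t|)^3/6\le t^6/384$. Therefore

$$\sum_{j\ge3}\mu_j\le\frac2\pi\int_0^\infty\min\Big\{1,\frac{t^6}{384}\Big\}\frac{dt}{t^2}=\frac{12}{5\pi\,384^{1/6}}<0.284 .$$

To bound $Q$, let $H(u)=(\theta+(1-\theta)u)^n-\theta^n$. By the AM–GM inequality,

$$\mathbb E\,\theta^{n-|B_t|}-\theta^n=\prod_i\Big(\theta+(1-\theta)\sin^2\frac{x_it}2\Big)-\theta^n\le\frac1n\sum_iH\Big(\sin^2\frac{x_it}2\Big).$$

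Using (3) and $\|\mathbf x\|_1\le\sqrt n$, we get

$$Q\le\frac1{2\pi\sqrt n}\int_0^\pi\frac{H(u)}u\,dt,\qquad u=\sin^2\frac t2 .$$

On $[0,\pi/2]$, convexity of $H$ gives $H(u)/u\le2H(1/2)\le2(5/6)^n$. On $[\pi/2,\pi]$, substitute $y=\cos(t/2)$, so that $u=1-y^2$ and $|dt|=2u^{-1/2}|dy|$. There $H(u)\le e^{-n(1-\theta)y^2}$ and $u^{-3/2}\le e^{3y^2}$. Extending the Gaussian integral to $[0,\infty)$ yields

$$nQ\le\frac1{2\sqrt{\pi(1-\theta-3/n)}}+\frac{\sqrt n}2\Big(\frac56\Big)^n .$$

In the three ranges of $\theta$, this is less than $0.37$, $0.41$ and $0.51$. Also $2n\theta^{n/2}<0.001$. By (8), $n(M_\rho-N_{n,k})$ is less than $0.743$, $0.965$ and $1.363$, respectively. ∎

### A.2 Bounds valid in every dimension

**Lemma 3.** *For fixed $n$ and $\mathbf x$, the quantity $N_{n,k}(\mathbf x)$ is nondecreasing in $k$, and $N_{n,k}(\mathbf x)/k$ is nonincreasing in $k$. Moreover,*

$$N_{n,k}(\mathbf x)\ge\min\{\rho,\sqrt{\rho/2}\}\,\|\mathbf x\|_2,\tag{9}$$

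$$M_\rho(\mathbf x)\le\Big(1+\frac12\sqrt{\frac p{\rho n}}\Big)N_{n,k}(\mathbf x).\tag{10}$$

*Proof.* By Jensen's inequality, adding an entry with an independent sign cannot decrease the expectation. Keeping a uniformly random $j$ of the $k$ nonzero entries of $\mathbf v$ produces a uniform $j$-sparse vector with conditional mean $(j/k)\mathbf v$. Hence $N_{n,j}\ge(j/k)N_{n,k}$ for $j\le k$.

These two facts give $N_{n,j}\le\max\{1,j/k\}N_{n,k}$ for every $j$. Average this over $j=K\sim\mathrm{Bin}(n,\rho)$ and use $\mathbb E(K-k)_+\le\frac12\sqrt{np\rho}$. This proves (10).

For $k=n$, (9) is Szarek's inequality. For $z=n-k\ge1$, we adapt the spectral argument of Latała & Oleszkiewicz (1994) and Oleszkiewicz (1999). Consider the symmetric Markov generator

$$\mathcal Lf(\mathbf v)=\sum_{i:\,v_i\ne0}\ \sum_{j:\,v_j=0}\Big[\frac{f(\mathbf v-v_i\mathbf e_i+\mathbf e_j)+f(\mathbf v-v_i\mathbf e_i-\mathbf e_j)}2-f(\mathbf v)\Big].$$

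Every function is an orthogonal sum over sets $B$ of terms $g_B(\operatorname{supp}\mathbf v)\prod_{i\in B}v_i$. On such a term, $\mathcal L$ replaces $g_B$ by $\mathcal L_Bg_B-z|B|g_B$. Here $\mathcal L_B$ is the negative semidefinite generator that moves the elements of the support outside $B$.

For $B=\emptyset$, the operator $-\mathcal L_B$ is the Laplacian of the Johnson graph. Its eigenvalues are $j(n+1-j)$ for $0\le j\le\min\{k,z\}$, so its spectral gap is $n$ (Diaconis & Shahshahani, 1987). An even function involves only even $|B|$, and therefore satisfies

$$-\mathbb Ef\mathcal Lf\ge\min\{n,2z\}\operatorname{Var}f .$$

Take $f=|\mathbf v^\top\mathbf x|$. Since $\mathcal L(\mathbf v^\top\mathbf x)=-z\,\mathbf v^\top\mathbf x$, convexity gives $\mathcal Lf\ge-zf$. Thus $\operatorname{Var}f\le\max\{p,1/2\}\,\mathbb Ef^2$. As $\mathbb Ef^2=\rho\|\mathbf x\|_2^2$, this is (9). ∎

### A.3 A margin for independent entries

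In this subsection $1/2\le\rho\le1$. Following Haagerup (1981), put $\phi(t)=p+\rho\cos t$ and

$$F(s)=\frac2\pi\int_0^\infty\big(1-|\phi(t/\sqrt s)|^s\big)\frac{dt}{t^2}.$$

By (2), $F(s)=\mathbb E|\xi_1+\dots+\xi_s|/\sqrt s$ for even integers $s$. Hence

$$F(2)=\frac{1-p^2}{\sqrt2},\qquad F(4)=\frac34-\frac32p^2+2p^3-\frac54p^4 .$$

Let $\Gamma(p)=F(4)-F(2)$. Then $\Gamma'(p)=-p(5p^2-6p+3-\sqrt2)$. On $[0,1/2]$, the function $\Gamma$ thus decreases until $p=0.39301\ldots$, where it equals $0.012010\ldots$, and then increases. Direct evaluation gives

$$\Gamma>0.012\ \text{ on }[0,\tfrac12],\qquad\Gamma(\tfrac3{10})>0.0154,\qquad\Gamma(\tfrac14)>0.0197,\qquad\Gamma(\tfrac16)>0.0291.\tag{11}$$

**Lemma 4.** *The function $F$ is nondecreasing and concave on $(0,\infty)$.*

*Proof.* We use distribution functions, in the spirit of Nazarov & Podkorytov (2000). By (3) and the substitution $y=\cot(t/2)$,

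$$F(s)=\frac1{\pi\sqrt s}\int_0^\infty\Big(1-\Big|\frac{y^2-\theta}{y^2+1}\Big|^s\Big)dy=\frac1\pi\int_0^\infty\sqrt{\frac su}\,e^{-su}h(u)\,du,$$

where, with $\zeta=e^{-u}$,

$$h(u)=\sqrt u\,\Bigg(\sqrt{\frac{\theta+\zeta}{1-\zeta}}-\sqrt{\frac{(\theta-\zeta)_+}{1+\zeta}}\Bigg).$$

The bracket is the length of the set $\{y>0:|y^2-\theta|<\zeta(y^2+1)\}$. We show that the continuous function $h$ is nonincreasing.

If $\zeta\ge\theta$, the inequality $(h^2)'\le0$ is equivalent to

$$u\ge\frac{(\theta+\zeta)(1-\zeta)}{(1+\theta)\zeta}.$$

The right side increases with $\theta$. It is therefore at most $2(1-\zeta)/(1+\zeta)=2\tanh(u/2)\le u$.

If $\zeta\le\theta$, put $G(\zeta)=\sqrt{(\theta+\zeta)(1+\zeta)}$. Then

$$h(u)=\frac{2(1+\theta)}{G(\zeta)+G(-\zeta)}\sqrt{\frac u{e^{2u}-1}} .$$

Since $G$ is concave on $[-\theta,\theta]$, the sum $G(\zeta)+G(-\zeta)$ is nonincreasing in $\zeta\ge0$. Both factors are therefore nonincreasing in $u$.

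It follows that $h$ is a positive mixture of indicators of intervals $(0,b)$. Each indicator contributes $\pi^{-1}\int_0^{sb}e^{-u}u^{-1/2}du$ to $F(s)$, and this is increasing and concave in $s$. ∎

The next lemma is a stability estimate. For random signs, such estimates are due to De et al. (2016); see also Xie (2026).

**Lemma 5.** *Let $\mathbf x$ be a unit vector with $x_1\ge x_2\ge\dots\ge0$. Suppose that $x_1\le4/5$ and $\tau^2:=\sum_{i\ge3}x_i^2\ge1/5$. Then*

$$M_\rho(\mathbf x)\ge F(2)+\tfrac25\Gamma(p).$$

*Proof.* Let $\mathbf y$ be any unit vector with all $y_i^2\le1/2$, and discard its zero coordinates. Weighted AM–GM gives $\prod_i\phi(y_it)\le\sum_iy_i^2|\phi(y_it)|^{1/y_i^2}$. By (2), we obtain Haagerup's bound $M_\rho(\mathbf y)\ge\sum_iy_i^2F(y_i^{-2})$.

Lemma 4 gives $F(s)\ge F(2)+\Gamma\min\{1,s/2-1\}$ for $s\ge2$. Hence

$$M_\rho(\mathbf y)\ge F(2)+\Gamma\,\omega(\mathbf y),\qquad\omega(\mathbf y)=\sum_i\min\{y_i^2,\tfrac12-y_i^2\}.\tag{12}$$

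If exactly $j$ of the $y_i^2$ exceed $1/4$, and their sum is $U$, then $j\le3$ and $\omega(\mathbf y)=1+j/2-2U$.

*Case 1: $x_1^2\le1/2$.* Take $\mathbf y=\mathbf x$. For $j=0,1,3$ we have $\omega\ge1/2$. For $j=2$ we have $\omega=2\tau^2\ge2/5$.

*Case 2: $x_1^2>1/2$.* Put $a=x_1$ and $d=\sqrt{1-a^2}\in[3/5,1/\sqrt2)$. Let $X=a\xi_1$ and $Y=\sum_{i\ge2}x_i\xi_i$, with independent copies $X',Y'$. Let $G_X,G_Y$ be the distribution functions of $|X|,|Y|$.

Independent symmetric variables satisfy $\mathbb E|X+Y|=\mathbb E\max\{|X|,|Y|\}=\int_0^\infty(1-G_XG_Y)$. This gives the classical energy-distance identity

$$2\,\mathbb E|X+Y|=\mathbb E|X+X'|+\mathbb E|Y+Y'|+\int_0^\infty(G_X-G_Y)^2.\tag{13}$$

The first term on the right equals $\sqrt2\,aF(2)$.

For the second, apply (12) to $\mathbf y=(x_2,\dots,x_n,x_2,\dots,x_n)/(\sqrt2d)$. Here $j$ is 0 or 2, so $\omega(\mathbf y)$ is $1$ or $2\tau^2/d^2$. In both cases $d\,\omega(\mathbf y)/\sqrt2\ge2/5$. Thus $\mathbb E|Y+Y'|\ge\sqrt2\,dF(2)+\frac45\Gamma$.

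For the third, note that

$$\int_0^a2u\,(G_Y-G_X)\,du=\mathbb EX^2-\mathbb E\min\{Y^2,a^2\}\ge\rho(a^2-d^2).$$

By Cauchy–Schwarz, the third term is at least $3\rho^2(a^2-d^2)^2/(4a^3)$. Since $\rho\ge1/2$, $a+d\ge7/5$ and $a\le4/5$, this is at least $0.7(a-d)^2$.

Finally, $\sqrt2F(2)\le1$ and

$$\sqrt2-a-d=\frac{(a-d)^2}{\sqrt2+a+d}\le\frac{(a-d)^2}2 .$$

So the right side of (13) is at least $2F(2)+\frac45\Gamma$. ∎

### A.4 Proof of Theorem 1

Direct computation gives $N_{n,k}(\mathbf e_1)=\rho$ and $N_{n,k}((\mathbf e_1+\mathbf e_2)/\sqrt2)=\rho\kappa$. If $k\le n/2$, then $\kappa>1$, and (1) follows from (9).

Now let $n\ge200$. Since $q$ is rational, $\kappa\ne1$, and the condition in P1 means $\kappa>1$. Let $k_0$ be the largest $k$ with $\kappa>1$. As $N_{n,k}/k$ is nonincreasing, both (1) and P1 for $k<k_0$ follow from the case $k=k_0$. We may therefore assume $k\ge k_0$, so that

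$$p\le q<\sqrt2-1+\tfrac1{199}<0.42 .$$

By symmetry, take a unit vector with $a=x_1\ge b=x_2\ge x_3\ge\dots\ge0$. Put $\tau^2=1-a^2-b^2$ and $N=N_{n,k}(\mathbf x)$.

**Case 1: $a\ge4/5$.** Put $d=\sqrt{1-a^2}\le3/5$. Given $v_1\ne0$, the expectation is at least $a$ by Jensen's inequality. Given $v_1=0$, apply (9) in dimension $n-1$. This yields

$$\frac N\rho\ge\sqrt{1-d^2}+\gamma d,\qquad \gamma=q\sqrt{\frac{n-1}{2k}} .$$

We always have $\gamma\ge q/\sqrt2$. When $q\ge0.3$ we have $\gamma\ge0.84q$, because $k/(n-1)\le1-q+1/199$. Using the first bound for $q\le0.3$ and the second for $0.3\le q\le0.42$ gives $\frac45+\frac35\gamma>\kappa$.

The lower bound for $N/\rho$ is concave in $d$, equals 1 at $d=0$, and exceeds $\kappa$ at $d=3/5$. Hence $N>\rho\min\{1,\kappa\}$ unless $\mathbf x=\mathbf e_1$.

**Case 2: $a\le4/5$ and $\tau^2\le1/5$.** Here $b\ge2/5\ge a/2$. We condition on which of $v_1,v_2$ vanish.

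- Exactly one is nonzero with probability $\rho q$ for each choice. These events contribute at least $\rho q(a+b)$.
- Both are nonzero with probability $\rho(1-q)$. Separating equal and opposite signs, the conditional expectation is at least $\frac12(a+b)+\frac12\max\{a-b,\ N_{n-2,k-2}(x_3,\dots,x_n)\}$. Since $(k-2)/(n-2)>0.577$, (9) bounds the last quantity below by $0.536\,\tau$.
- Both vanish with probability $q(n-k-1)/n$. For $q\ge0.15$, (9) shows that this event contributes at least
$$\rho\tau\,\frac{q(n-k-1)}{\sqrt{2k(n-2)}}\ \ge\ \rho\tau\,\frac{q(q-1/199)}{\sqrt{2(0.85+1/199)}}\ \ge\ \rho\tau\,(0.76q^2-0.004q).$$

Put $\alpha=0.76q^2-0.004q$ for $q\ge0.15$, and $\alpha=0$ otherwise. Put $\beta=0.268(1-q)$. Then $N/\rho\ge\max\{H_1,H_2\}$, where

$$H_1=a+qb+\alpha\tau,\qquad H_2=\tfrac12(1+q)(a+b)+(\alpha+\beta)\tau .$$

The coefficients satisfy

$$\alpha>0.463q-0.073,\qquad\text{and hence}\qquad\alpha+\beta>0.195(1+q).\tag{14}$$

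For $q<0.15$, the first inequality holds because its right side is negative. For $q\ge0.15$, it holds because $0.76q^2-0.467q+0.073$ has negative discriminant.

We show that $\max\{H_1,H_2\}\ge\kappa\sqrt{a^2+b^2+\tau^2}$. By homogeneity, rescale to $a=1$. Then $1/2\le b\le1$ and $0\le\tau\le\frac12\sqrt{1+b^2}$. The upper boundary of this region is the graph of a convex function. The region is therefore covered by the quadrilateral $V_0V_1V_2V_3$ and the triangle $V_0V_3V_4$, whose vertices are listed below. The bounds on $H_1$ and $H_2$ follow from (14).

| Vertex $(b,\tau)$ | $\kappa\sqrt{1+b^2+\tau^2}$ | $H_1$ | $H_2$ |
|---|---|---|---|
| $V_0=(1,0)$ | $1+q$ | $1+q$ | $1+q$ |
| $V_1=(1/2,0)$ | $<0.791(1+q)$ | $1+q/2$ | |
| $V_2=(1/2,\sqrt5/4)$ | $<0.884(1+q)$ | $>0.959+0.758q$ | |
| $V_3=(2/3,\sqrt{13}/6)$ | $<0.9502(1+q)$ | $>0.956+0.944q$ | $>0.9503(1+q)$ |
| $V_4=(1,1/\sqrt2)$ | $<1.119(1+q)$ | | $>1.137(1+q)$ |

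Each function $H_i-\kappa\sqrt{1+b^2+\tau^2}$ is concave. For $0\le q\le0.42$, it vanishes at $V_0$ and is positive at the other vertices of its polygon. Hence $N>\rho\kappa$ unless $\mathbf x=(\mathbf e_1+\mathbf e_2)/\sqrt2$.

**Case 3: $a\le4/5$ and $\tau^2\ge1/5$.** Lemma 5 gives $M_\rho(\mathbf x)\ge F(2)+\frac25\Gamma(p)$. Also

$$\rho\kappa=F(2)+\delta,\qquad\delta=\frac{p\rho}{\sqrt2(n-1)}<\frac{0.18}n .$$

We show that $N>\rho\kappa$.

First let $p\le1/6$, and put $\eta=\sqrt{p/(800\rho)}<0.016$. Here $\delta<0.0005$. If $N\le\rho\kappa$, then (10) gives

$$\tfrac25\Gamma(p)\le\eta F(2)+(1+\eta)\delta=\frac{(1+p)\sqrt{p\rho}}{40}+(1+\eta)\delta<0.0114 .$$

This contradicts (11), by which $\frac25\Gamma(p)>0.0116$.

Now let $1/6<p<0.42$, so that $0.16<\theta<2/3$. By Lemma 1 and $n\ge200$,

$$n(N-\rho\kappa)\ge80\,\Gamma(p)-c-0.18 .$$

By (11), the right side is positive in each of the following ranges.

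| Range of $p$ | $80\,\Gamma(p)$ exceeds | $c+0.18$ |
|---|---|---|
| $[0.3,\ 0.42)$ | 0.96 | 0.93 |
| $[0.25,\ 0.3]$ | 1.23 | 1.18 |
| $(1/6,\ 0.25]$ | 1.57 | 1.55 |

The three cases prove (1), P1 and P2. ∎

### A.5 Proof of Theorem 2

**Proof of P3.** Put

$$P(k)=\sqrt{\frac kn}\ \frac{2n-k-1}{\sqrt2\,(n-1)} .$$

By Theorem 1, $W_n(k)\le P(k)$, with equality when $q<\sqrt2-1$. This condition holds at $k^*$, where $q\le(n+2)/(3(n-1))<0.34$.

The square $P(k)^2$ is proportional to $f(k)=k(2n-k-1)^2$, and

$$f(k+1)-f(k)=(2n-k-1)\big(2n-3(k+1)\big)+k+1 .$$

This is positive when $3(k+1)\le2n$. Otherwise it is at most $2(k+1-n)<0$ for $k\le n-2$, and it equals $n-n^2<0$ for $k=n-1$. So $k^*$ is the unique maximizer of $P$, and hence of $W_n$. The limit follows from $k^*/n\to2/3$.

**Proof of P4.** Let row $l$ of $\mathbf A$ have $k_l$ nonzero entries of magnitude $c_l$, so that $\sum_lc_l^2k_l=n$. The average of $\|\mathbf A\mathbf x\|_1$ over the vectors $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$ is

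$$\sum_lc_l\sqrt{k_l/n}\,P(k_l)\le P(k^*)\sum_lc_l\sqrt{k_l/n}\le\sqrt m\,W_n(k^*),$$

where the last step is Cauchy–Schwarz. If the rows are all the $k^*$-sparse sign vectors, equally scaled, then $\|\mathbf A\mathbf x\|_1=\sqrt{mn/k^*}\,N_{n,k^*}(\mathbf x)$. This gives equality. ∎

### A.6 Proof of Lemma 2

Let $\mathbf v_1,\dots,\mathbf v_m$ be the unscaled rows, and put

$$Z=\sup_{\mathbf x\in T}\sum_l\big(N_{n,k}(\mathbf x)-|\mathbf v_l^\top\mathbf x|\big).$$

The contraction principle states that $\mathbb E\Psi(\sup_{\mathbf t}\sum_l\epsilon_l|t_l|)\le\mathbb E\Psi(\sup_{\mathbf t}\sum_l\epsilon_lt_l)$. Here the $\epsilon_l$ are independent signs, $\mathbf t$ ranges over a bounded set, and $\Psi$ is convex and increasing (Ledoux & Talagrand, 1991, proof of Theorem 4.12). Together with symmetrization, it gives, for $\lambda>0$,

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(2\lambda\sup_{\mathbf x\in T}\sum_l\mathbf v_l^\top\mathbf x\Big).$$

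Generate $\mathbf v_l$ by keeping the signs of a standard Gaussian vector $\mathbf g_l$ on an independent random support. Then $\mathbf v_l=\sqrt{\pi/2}\,\mathbb E[\mathbf g_l\mid\mathbf v_l]$. Jensen's inequality and Gaussian concentration now give

$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\Big(\lambda\sqrt{2\pi m}\,\sup_{\mathbf x\in T}\mathbf g^\top\mathbf x\Big)\le\exp\big(\lambda\sqrt{2\pi m}\,w(T)+\pi m\lambda^2\big).$$

By Markov's inequality, $Z\le\sqrt{2\pi m}\,(w(T)+u)$ with probability at least $1-e^{-u^2/2}$. Multiplying by $\sqrt{n/k}/m$ proves the lemma. ∎
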